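\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{Fixed Points of a Hopfield Type Network:\\ a Short Proof of Litinskii's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Litinskii found all the fixed points of a network trained by the Hebb rule on distorted copies of one standard, for every value of the distortion. We give a short, self-contained proof of his theorem. Below a certain distortion, one identity between the local fields forces all the spins to agree. Above it, the fixed points are obtained by rounding one explicit number. Local and global maxima are found at the same time.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
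F(\vec\sigma)=\sum_{i,j=1}^n J_{ij}\sigma_i\sigma_j\to\max,
\qquad \vec\sigma\in\{-1,1\}^n,
\end{equation}
with a symmetric matrix $\mathbf J$. A global maximum is called a \emph{ground state}. A vector is a \emph{local maximum} if no flip of a single spin increases $F$. The local maxima are the fixed points of the Hopfield network \cite{Hop} whose connections are the off-diagonal elements of $\mathbf J$.

In the \emph{basic model} of Litinskii \cite{Lit}, $\mathbf J=\mathbf S^{\rm T}\mathbf S$, where $\mathbf S$ is the $(p\times n)$-matrix with the rows
\[
\vec s^{\,(l)}=(1,\ldots,1,\underbrace{1-x}_{l},1,\ldots,1),\qquad l=1,\ldots,p.
\]
Each row is the \emph{standard} $\vec\varepsilon=(1,\ldots,1)$ with one coordinate distorted by the real number $x$. The main theorem of \cite{Lit} lists the ground states for every $x$ and asserts that every local maximum is one of them.

The proof in \cite{Lit} regards $F$ as a function of $x$, which leads to $p+1$ straight lines. Their pairwise intersections are ordered, in three ranges of $\frac{p-1}{n-1}$, and their upper envelope is traced. A further argument with three cases deals with the local maxima. Here we keep $x$ fixed and regard $F$ as a function of the magnetization. Then neither the study of the lines nor the three cases are needed.

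Section~\ref{results} reduces the problem to one variable and states the results. Section~\ref{discussion} explains what excludes false maxima. The proofs are completed in the Appendix. The entire proof of the Theorem consists of Eqs.~\eqref{F}--\eqref{form} and Appendix~\ref{proof}, and it uses no outside result.

The only earlier proof known to us is that of \cite{Lit}, to which the later survey \cite{Survey} refers. Two of our ingredients are old. The argument that identical columns of $\mathbf S$ carry equal spins is Litinskii's (\cite{Direct}; \cite{Energy}, Theorem~3), and we repeat it. Completing the square is the usual treatment of an infinite-range antiferromagnet, familiar also from number partitioning \cite{Mertens}. Related networks with thresholds are studied in \cite{Threshold,Mult}.\footnote{We have not seen these two papers in full.} A phase diagram for two homogeneous groups of spins is given, without proof, in \cite{Bimodal}. What we add is the identity~\eqref{identity}, and the use of the square to settle the local and the global problem in one step.

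\medskip\noindent
\textbf{Notations.} We put $q=n-p$ and assume $p,q\ge1$; the case $q=0$ is treated after the Theorem. The magnetizations of the distorted and the undistorted spins are
\[
m=\sigma_1+\ldots+\sigma_p,\qquad r=\sigma_{p+1}+\ldots+\sigma_n.
\]
Since $F(-\vec\sigma)=F(\vec\sigma)$, we take $\sigma_n=1$. The integer part of $z$ is $[z]$.

\section{Mathematical Results}\label{results}

\subsection{Basic Model}

From $F=\|\mathbf S\vec\sigma\|^2$ we have
\begin{equation}\label{F}
F=\sum_{l=1}^p(m+r-x\sigma_l)^2=(p-2x)m^2+2(p-x)mr+pr^2+px^2.
\end{equation}
Introduce the fields
\begin{equation}\label{fields}
A=(p-2x)m+(p-x)r,\qquad B=(p-x)m+pr.
\end{equation}
A flip of $\sigma_i$ subtracts $2\sigma_i$ from $m$ or from $r$. It changes $F$ by $4(p-2x-\sigma_iA)$ if $i\le p$, and by $4(p-\sigma_iB)$ if $i>p$. So at a local maximum
\begin{equation}\label{stable}
\sigma_iA\ge p-2x\quad(i\le p),\qquad\qquad \sigma_iB\ge p\quad(i>p).
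\end{equation}
By the second inequality, each of the last $q$ spins has the sign of $B$. As $\sigma_n=1$, every local maximum satisfies
\begin{equation}\label{form}
B>0,\qquad r=q.
\end{equation}

The vectors with $r=q$ fall into the classes $\Sigma_0,\ldots,\Sigma_p$, where $\Sigma_k$ consists of the $\binom pk$ such vectors with $k$ negative spins. On $\Sigma_k$ the magnetization $m$ equals $m_k=p-2k$, and $F=p\,(x^2+L_k(x))$, where
\[
L_k(x)=(n-2k)^2-\frac{2x}{p}(n-2k)(p-2k)
\]
are the straight lines of \cite{Lit}. Define the \emph{rebuilding points}
\begin{equation}\label{xk}
x_k=p\,\frac{n-(2k-1)}{n+p-2(2k-1)},\qquad
1\le k\le k_{\max}=\min\Bigl(p,\Bigl[\frac{n+p+2}4\Bigr]\Bigr),
\end{equation}
and put $x_0=-\infty$, $x_{k_{\max}+1}=+\infty$. The denominator vanishes only if $k=k_{\max}=\frac{n+p+2}4$. In that case $x_k=+\infty$, as in the Appendix of \cite{Lit}.

\medskip\noindent
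\textbf{Theorem} (Litinskii). {\itshape We have $\frac p2<x_1<\ldots<x_{k_{\max}}$, and for every real $x$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\vec\sigma$ is a local maximum;
\item[\rm(b)] $\vec\sigma$ is a ground state;
\item[\rm(c)] $\vec\sigma\in\Sigma_k$ for some $k\in\{0,\ldots,k_{\max}\}$ with $x_k\le x\le x_{k+1}$.
\end{itemize}
The lines $L_{k-1}$ and $L_k$ cross at each finite $x_k$. If $\frac{p-1}{n-1}\le\frac13$, then $k_{\max}=p$; otherwise $k_{\max}=\bigl[\frac{n+p+2}4\bigr]$.}

\medskip
Thus, as $x$ grows, the set of the fixed points runs through $\Sigma_0,\Sigma_1,\ldots,\Sigma_{k_{\max}}$, and two classes coexist only at a rebuilding point.

For $p=n$ we drop the convention $\sigma_n=1$, and \eqref{F} becomes $F=(n-2x)m^2+nx^2$. Some flip raises $|m|$ unless $|m|=n$, and some flip lowers it unless $|m|\le1$. So, up to a common sign of the spins, the local maxima form the class $\Sigma_0$ for $x<\frac n2$ and the class $\Sigma_{[(n+1)/2]}$ for $x>\frac n2$, and all of them are global. The rebuildings merge at $x=\frac n2$, where $F$ is constant.

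\subsection{Generalization of the Basic Model}\label{general}

The same method gives the result of \cite{Lit} on rotated patterns, which has a separate proof there. Replace $J_{ij}$ by $J_{ij}u_iu_j$, where $u_1^2+\ldots+u_p^2=p$ and $u_i=1$ for $i>p$. Now let $m=\sum_{i\le p}u_i\sigma_i$, let $m_0>\ldots>m_t$ be its distinct values, and let $\Sigma_k^{(U)}$ be the class with $m=m_k$ and $r=q$.

\medskip\noindent
{\itshape As $x$ grows, the ground state runs through $\Sigma_0^{(U)},\Sigma_1^{(U)},\ldots$ in this order. For $1\le k\le t$ the $k$-th rebuilding occurs if and only if $d_k=q+m_{k-1}+m_k$ is positive, and then it occurs at $x_k=\frac p2(1+q/d_k)$. All $t$ rebuildings occur if and only if $x_1>\frac34p$.}

\section{Discussion and Interpretations}\label{discussion}

\subsection{Neural networks}

The fixed points cannot be found just by comparing neighboring classes. For $n=5$, $p=4$, $x=0$ the values $L_0,\ldots,L_4$ are $25,9,1,1,9$. The class $\Sigma_4$ is better than its only neighbor, and it is unstable only because the undistorted spin can flip. The proof in \cite{Lit} compares $L_k$ with both $L_{k-1}$ and $L_{k+1}$, although there is no class $\Sigma_{p+1}$. In our proof the inequality $B>0$ covers this end case with no extra work.

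\subsection{The Ising model}

The basic model has two groups of spins, with the inner couplings $a=p-2x$ and $c=p$ and the cross coupling $b=p-x$. For $a<0$ the first group is an antiferromagnet in the field of the second. Then $F$ is concave in $m$, and no metastable state exists. For $a>0$ both groups are ferromagnets, and if they were weakly coupled they could be trapped in opposite directions (compare \cite{Bimodal}). The Hebb rule prevents this, because it gives $b^2-ac=x^2\ge0$. This is the content of the identity~\eqref{identity}.

\section{Appendix}

\subsection{The proof of the Theorem}\label{proof}

A ground state exists and is a local maximum, and every local maximum satisfies \eqref{stable} and \eqref{form}.

\medskip
$\mathbf{1^\circ.}$ Let $x\le\frac p2$, and take a local maximum. Eliminating $m$ from \eqref{fields} gives
\begin{equation}\label{identity}
(p-x)A=(p-2x)B+x^2q.
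\end{equation}
The two terms on the right are nonnegative and do not vanish together, so $A>0$. By \eqref{stable}, $\sigma_iA\ge0$ for $i\le p$, whence $\vec\sigma=\vec\varepsilon$. Thus $\Sigma_0=\{\vec\varepsilon\}$ is both the set of the local maxima and the set of the ground states.

\medskip
$\mathbf{2^\circ.}$ Let $x>\frac p2$. For $r=q$ we complete the square in \eqref{F}:
\begin{equation}\label{square}
F=C-(2x-p)(m-\mu)^2,\qquad
\mu=\frac{q(p-x)}{2x-p}=\frac q2\Bigl(\frac p{2x-p}-1\Bigr),
\end{equation}
where $C$ does not depend on $m$. If $m$ is not a nearest number to $\mu$ in the list $p,p-2,\ldots,-p$, then its neighbor in the direction of $\mu$ is strictly nearer, and one flip increases $F$. So every local maximum has $r=q$ and a nearest $m$. All such vectors have the same value of $F$, and a ground state is among them. Hence \emph{the local maxima and the ground states are the same: they form the classes $\Sigma_k$ with $m_k$ nearest to $\mu$.}

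As $x$ grows from $\frac p2$ to $+\infty$, the number $\mu$ decreases continuously and strictly from $+\infty$ to $-\frac q2$. The nearest number is $m_0$ at first, and it changes from $m_{k-1}$ to $m_k$ when $\mu$ passes their midpoint. By \eqref{square} this happens when
\begin{equation}\label{mid}
\frac{pq}{2x-p}=d_k,\qquad\text{where }\ d_k=q+m_{k-1}+m_k.
\end{equation}
There is a solution $x>\frac p2$ exactly when $d_k>0$, namely $x=\frac p2(1+q/d_k)$. It increases with $k$. At this point the two classes tie, so $L_{k-1}$ and $L_k$ cross. Since $d_k=n+p+2-4k$ and $1\le k\le p$, these solutions are exactly the finite points \eqref{xk}. Together with $1^\circ$ this gives the description (c). Finally, $p\le\frac{n+p+2}4$ is the same as $\frac{p-1}{n-1}\le\frac13$. \hfill$\square$

\subsection{The rotated patterns}

In the setting of Section~\ref{general}, Eq.~\eqref{F} holds with $u_l\sigma_l$ in place of $\sigma_l$. Therefore the second inequality of \eqref{stable} holds too, and a ground state has $r=q$. The values of $m$ are symmetric about zero, so $|m|\le m_0$.

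For $x\le\frac p2$ the expression $(p-2x)m^2+2(p-x)qm$ is then largest at $m=m_0$ only. For $x>\frac p2$, Eq.~\eqref{square} selects the values $m_k$ nearest to $\mu$, and \eqref{mid} gives the rebuilding points. By the symmetry, $d_1\ge q$ and $d_t=2q-d_1$. Hence $d_t>0$ if and only if $q/d_1>\frac12$, that is, $x_1>\frac34p$. \hfill$\square$

\end{document}
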